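# No Learning Rate Is Too Large: Multiplicative Weights in Zero-Sum Games of Perfect Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The EINR algorithm of Chhablani, Sullins, and Kash runs Hedge on the normal form of a game tree. They report that it learns tic-tac-toe with a learning rate of $10^5$, at which the usual regret bounds say nothing. We ask whether any learning rate is too large, and show that in two-player zero-sum games of perfect information none is. With $N$ decision nodes, a player with strategy set $\mathbb S$ and learning rate $\eta$ has self-play regret at most $N+\ln|\mathbb S|/\eta$ at every horizon. Chance moves and tied payoffs are allowed, and the linear dependence on $N$ is optimal. For every finite $\eta$, the last iterate converges to a Nash equilibrium. At $\eta=\infty$ the algorithm becomes fictitious play, whose averages therefore converge at rate $2N/T$. Without chance moves, its iterates reach an exact equilibrium in a number of rounds polynomial in the size of the tree and the inverse payoff gap. The same method shows that unmodified CFR has bounded regret in these games.

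## KEYWORDS

Extensive form games; Multiplicative weights update; Fictitious play; Counterfactual regret minimization

## 1 INTRODUCTION

The analysis of Multiplicative Weights Update (MWU) normally rests on stability. With a small learning rate, consecutive strategies are close, and a player loses little by reacting one round late. With a large rate, MWU approaches fictitious play, which is not a no-regret algorithm and can converge very slowly even in zero-sum games [2].

Chhablani, Sullins, and Kash [9] introduced Extensive-form Implementation of Normal-form Regret minimization (EINR), which runs MWU over the exponentially many strategies of a perfect information game at linear cost per round. Their tic-tac-toe experiment uses a learning rate of $10^5$. They found that large rates were much faster and suggested that the algorithm then imitates backward induction.

This explanation leaves something out. A player learns nothing in a subtree that the opponent avoids, and the opponent may be avoiding it because of outdated experience. Both players also update at once, so each responds to a strategy that is being abandoned. It is therefore natural to ask whether some game tree makes large learning rates fail.

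We show that no zero-sum tree does. Every EINR update, however large, improves the player's payoff in every subgame against the opponent's previous strategy. Two players making such updates undo each other's gains, but a tree limits how long this can continue. *The total improvement available to either player, over all time, is at most the number of decision nodes.* This budget takes the place of stability in the regret analysis.

Our contributions are the following.

1. We prove the improvement budget and deduce a regret bound that holds at all horizons and learning rates (Lemma 2 and Theorem 1).
2. We prove that EINR makes finitely many mistakes in expectation and converges in the last iterate at every finite learning rate (Theorem 2).
3. Without chance moves, we show that the exploitabilities of the individual iterates of fictitious play have a polynomially bounded sum. This yields exact termination (Theorem 3).
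4. We prove that Counterfactual Regret Minimization (CFR) has bounded regret in zero-sum games of perfect information (Theorem 4).
5. We show that the linear regret bound is optimal, that one coin flip invalidates Theorem 3, and that one simultaneous move invalidates Theorem 1 (Sections 4.1 and 5).

Backward induction already solves these games in one pass. Our results concern the behavior of general-purpose learners that see only their own counterfactual utilities.

### 1.1 Related Work

Efficient implementations of normal form MWU on trees are due to Farina et al. [12], Bai et al. [3], and Chhablani et al. [9]. The self-play guarantees inherited from the normal form need small learning rates, and the fast ones need optimism. Recent results on constant individual regret [17, 20] and last-iterate convergence [18] also use both. Sullins and Kash [21] obtain game-dependent constant regret for an alternating, predictive variant of CFR when the game has a full-reach equilibrium. Our bounds apply to a narrower class of games, but they are explicit and need no prediction, alternation, or restriction on the learning rate. In matrix games with an interior equilibrium, plain MWU moves away from that equilibrium [4, 8].

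Fictitious play converges in zero-sum games [19], but Abernethy, Lazarsfeld, and Wibisono [2] show that its rate can be $\Theta(T^{-1/k})$ for every integer $k\ge2$. They ask which structural properties ensure the rate $O(T^{-1/2})$, which is known for diagonal games [1] and generalized rock-paper-scissors [14] under conditions on ties and initialization. Perfect information ensures the faster rate $O(N/T)$. In general win-lose-tie matrix games, exponentially many rounds can pass before any equilibrium action is played [5]. Theorem 3 rules this out for trees.

The closest results for perfect information games are of two kinds. Cressman and Schlag [11] and Xu [23] prove qualitative convergence of the continuous-time replicator and best-response dynamics in generic games. Le Roux and Pauly [15] bound the length of *lazy* improvement sequences, in which one player at a time changes a pure strategy along the new path of play. Brihaye et al. [6] prove termination for pure updates that strictly improve each changed subgame, evaluated after all changes are made. These works allow general-sum payoffs. Lemma 2 is in their spirit, but it covers mixed, simultaneous updates that need only improve against the opponent's *old* strategy.

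We use three existing ideas. Lemma 1 is a discrete counterpart of the subgame decomposition of the replicator dynamic [10]. Bounding regret by one-step improvements is the "be the leader" argument [13]. The one-step improvement property of regret matching is due to Burch et al. [7], and a related norm inequality appears in [16].

## 2 BACKGROUND

### 2.1 Extensive Form Games

A game is a finite tree $H$ with root $\emptyset$ and leaves $Z$. Each internal node $h$ has an owner $\rho(h)\in\{1,2,c\}$ and children $h.a$ for $a\in A(h)$. Chance, denoted $c$, uses fixed positive probabilities. Player 1 receives $u(z)\in[0,1]$ at leaf $z$, and player 2 receives $-u(z)$. All moves are observed. We usually give definitions and proofs for player 1, the other case being symmetric.

We write $x$ and $y$ for the players' behavior strategies. The probability of reaching $h$ factors as $\pi(h)=\pi_1(h)\pi_2(h)\pi_c(h)$, and $\pi_{-1}=\pi_2\pi_c$. Let $U_h(x,y)$ be the expected value of $u$ when play starts at $h$, and let $v(h)$ be the minimax value of that subgame. Put $U=U_\emptyset$ and $v=v(\emptyset)$.

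**Definition 1.** *The size of the game is*
$$N=\sum_{h:\,\rho(h)\in\{1,2\}}\pi_c(h),$$
*and $N(h)$ is the size of the subgame rooted at $h$.*

Thus $N$ is at most the number of decision nodes, with equality when there is no chance. At a leaf, $N(h)=0$. At a decision node, $N(h)=1+\sum_aN(h.a)$. At a chance node, $N(h)$ is the expectation of $N(h.a)$.

### 2.2 The Induced Normal Form

A pure strategy $r\in\mathbb S_1$ selects an action $r^h$ at every node of player 1. Let $\mathbb S_1^h$ be the set of strategies that *allow* $h$, meaning that they take all of player 1's actions on the path to $h$. A mixed strategy $p$ with full support induces the behavior strategy $x(a|h)=p(\mathbb S_1^{h.a})/p(\mathbb S_1^h)$. By telescoping, $\pi_1(h)=p(\mathbb S_1^h)$.

In rounds $t=0,1,\dots$ the players use $(x^t,y^t)$ and then update simultaneously. Define
$$U^t=U(x^t,y^t),\qquad L^t(r)=\sum_{s<t}U(r,y^s),\qquad \mathrm{Reg}_1(T)=\max_rL^T(r)-\sum_{t<T}U^t .$$
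The exploitability of a profile is
$$\mathrm{Gap}(x,y)=\max_rU(r,y)-\min_{r'}U(x,r').$$
It vanishes exactly at Nash equilibria. The average mixed strategies over $T$ rounds have gap $(\mathrm{Reg}_1(T)+\mathrm{Reg}_2(T))/T$.

### 2.3 EINR and Its Limit

Fix a fully mixed starting profile $(x^0,y^0)$. Let $p^0(r)=\prod_hx^0(r^h|h)$ and $C_1=\max_r\ln(1/p^0(r))$. The uniform start used in [9] gives $C_1=\ln|\mathbb S_1|$.

**Definition 2.** *EINR with learning rate $\eta\in(0,\infty)$ plays the behavior strategy induced by*
$$p^t(r)\propto p^0(r)\exp(\eta L^t(r)).$$

The tree implementation in [9] stores the cumulative counterfactual utilities
$$\Lambda^t(z)=\sum_{s<t}\pi_{-1}^s(z)u(z).$$
These suffice because $L^t(r)$ is the sum of $\Lambda^t(z)$ over the leaves that $r$ allows. For an infinite learning rate we use the scores
$$W^t(h)=\begin{cases}\Lambda^t(h),&h\in Z,\\ \max_aW^t(h.a),&\rho(h)=1,\\ \sum_aW^t(h.a),&\text{otherwise.}\end{cases}\tag{1}$$

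**Definition 3.** *In each round $t\ge1$, EINR with $\eta=\infty$ plays at each of its nodes $h$ the first action, in a fixed order, that maximizes $W^t(h.a)$.*

This is fictitious play on the induced normal form, with lexicographic tie-breaking and a fully mixed first round. If the maximizers are unique through round $T$, then induction on $t$ shows that the first $T$ iterates of Definition 2 tend to those of Definition 3 as $\eta\to\infty$.

## 3 REGRET AND CONVERGENCE AT EVERY LEARNING RATE

We begin with a property of EINR that does not depend on the learning rate.

**Definition 4.** *A sequence of profiles is* improving *if, for all $t$ and all nodes $h$,*
$$U_h(x^{t+1},y^t)\ \ge\ U_h(x^t,y^t)\ \ge\ U_h(x^t,y^{t+1}).\tag{2}$$

**Lemma 1.** *If player 1 uses EINR with any $\eta\in(0,\infty]$, then the first inequality in (2) holds, however player 2 updates.*

Within each subgame, EINR acts as Hedge with its learning rate multiplied by $\pi_{-1}^t(h)$, and a Hedge step cannot lower the payoff it responds to. Appendix A.1 gives the details.

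The next lemma is the main tool of the paper.

**Lemma 2 (Improvement budget).** *For every improving sequence, each of the following sums is at most $N$:*
$$\sum_t\big(U(x^{t+1},y^t)-U^t\big),\qquad\sum_t\big(U^t-U(x^t,y^{t+1})\big),\qquad\sum_t\big(U^{t+1}-U^t\big)^+ .$$

*Proof.* We measure each player's update against both the old and the new opponent, and keep the larger gain:
$$G_t(h)=\max_{s\in\{t,t+1\}}\big[U_h(x^{t+1},y^s)-U_h(x^t,y^s)\big],$$
$$K_t(h)=\max_{s\in\{t,t+1\}}\big[U_h(x^s,y^t)-U_h(x^s,y^{t+1})\big].$$
Both are nonnegative by (2). With $w_{jk}=U_h(x^{t+j},y^{t+k})$,
$$K_t(h)+w_{11}-w_{00}=\max\{w_{11}-w_{01},\ w_{10}-w_{00}\}=G_t(h).\tag{3}$$
The differences $w_{11}-w_{00}$ telescope, so for every $T$,
$$\Big|\sum_{t<T}G_t(h)-\sum_{t<T}K_t(h)\Big|\le1.\tag{4}$$

We show by induction from the leaves that both sums in (4) are at most $N(h)$. At a leaf they vanish. At a chance node, $G_t(h)$ and $K_t(h)$ are at most the expectations of their values at the children, and the claim follows.

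Suppose $\rho(h)=2$. For either $s\in\{t,t+1\}$,
$$U_h(x^{t+1},y^s)-U_h(x^t,y^s)=\sum_ay^s(a|h)\big[U_{h.a}(x^{t+1},y^s)-U_{h.a}(x^t,y^s)\big]\le\sum_aG_t(h.a).$$
Hence $\sum_{t<T}G_t(h)\le\sum_aN(h.a)=N(h)-1$. By (4), $\sum_{t<T}K_t(h)\le N(h)$. When $\rho(h)=1$, exchange the roles of $G$ and $K$.

The terms of the first two sums in the statement are at most $G_t(\emptyset)$ and $K_t(\emptyset)$, respectively. By (3), the terms of the third are at most $G_t(\emptyset)$. □

**Theorem 1.** *Suppose both players use EINR, with any learning rates $\eta_1,\eta_2\in(0,\infty]$. Then for every $T$ and $i\in\{1,2\}$,*
$$\mathrm{Reg}_i(T)\le B_i:=N+C_i/\eta_i .$$
*In particular, the average strategies of fictitious play have gap at most $2N/T$.*

*Proof.* First let $\eta=\eta_1$ be finite. The function
$$\psi_t(\lambda)=\ln\mathbb E_{r\sim p^t}\,e^{\lambda U(r,y^t)}$$
is convex and vanishes at $0$. Therefore
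$$\psi_t(\eta)\le\eta\psi_t'(\eta)=\eta\,U(x^{t+1},y^t).$$
For every $r$, telescoping gives
$$\sum_{t<T}\psi_t(\eta)=\ln\mathbb E_{p^0}\,e^{\eta L^T}\ge\eta L^T(r)-C_1.$$
Combining these,
$$\max_rL^T(r)\le C_1/\eta+\sum_{t<T}U(x^{t+1},y^t).\tag{5}$$
For $\eta=\infty$, (5) follows by summing
$$\max_rL^{t+1}(r)=L^{t+1}(x^{t+1})\le\max_rL^t(r)+U(x^{t+1},y^t).$$
Subtract $\sum_{t<T}U^t$ from (5) and apply Lemmas 1 and 2. □

Bounded regret also controls the current strategies. Call an action $a$ at a decision node $h$ a *mistake* if $v(h.a)\ne v(h)$. Let $\delta>0$ be a lower bound on $|v(h.a)-v(h)|$ over all mistakes.

**Theorem 2.** *In the setting of Theorem 1,*
$$\sum_{t\ge0}\Pr\big[\text{play under }(x^t,y^t)\text{ contains a mistake}\big]\le\frac{|H|(B_1+B_2)}{\delta}.$$
*If both learning rates are finite, the players' mixed strategies converge to a Nash equilibrium.*

The proof is in Appendix A.2. Each first mistake along a path is punished by some minimax strategy of the opponent, so bounded regret makes its probability summable. The remaining strategies have convergent payoff differences, and hence convergent relative weights.

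Theorem 2 does not say when a strategy stops being exploitable, since a weakness can persist in a subtree that the opponent avoids. At an infinite learning rate we can bound this as well.

**Theorem 3.** *Suppose there are no chance moves and $\eta_1=\eta_2=\infty$. Then*
$$\sum_{t\ge1}\mathrm{Gap}(x^t,y^t)\le2|Z|(N+1)^2 .$$
*If every payoff other than $v$ differs from $v$ by at least $\gamma>0$, then $(x^t,y^t)$ is an exact Nash equilibrium for all $t>2|Z|(N+1)^2/\gamma$.*

Fictitious play therefore solves every win-draw-lose game tree exactly in $O(|H|^3)$ rounds. The idea of the proof, given in Appendix A.3, is to center the payoffs at $v$ and show that no leaf statistic $\Lambda^t(z)$ becomes large and positive. We track the upward movement of each score $W^t(h)$, sampled only around the rounds in which the player allows $h$. Along a path from the root to a leaf, this quantity can grow by at most the player's regret plus one.

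## 4 COMPARISON TO CFR

Lemma 2 applies to any improving sequence, including the one generated by CFR [24]. At each node $h$ of player 1, CFR observes the vector
$$c^t(a)=\pi^t_{-1}(h)\big(U_{h.a}(x^t,y^t)-U_h(x^t,y^t)\big).$$
Starting from $R^0=0$, regret matching sets $R^{t+1}=R^t+c^t$, and regret matching$^+$ [22] sets $R^{t+1}=(R^t+c^t)^+$. Both play in proportion to $Q^t=(R^t)^+$, or uniformly if $Q^t=0$.

Let $A$ be the largest number of actions at a decision node, and let $D$ be the largest number of moves made by one player on a path.

**Theorem 4.** *If both players use CFR with regret matching or regret matching$^+$, then $\mathrm{Reg}_i(T)\le\sqrt A\,DN$ for all $T$.*

The proof is in Appendix A.4. On these games it improves CFR's general $O(T^{-1/2})$ convergence guarantee to $O(1/T)$. Theorems 1 and 4 use only the opponent's half of (2), so each player also keeps its bound when EINR plays against CFR.

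### 4.1 A two player example

A single player example in [9] shows that EINR need not unlearn the effects of its own poor continuation play. With two players, it must still unlearn the effects of the opponent's poor play. This can cost a constant in every subtree.

**Proposition 1.** *For every $k\ge2$ there is a game with $N=2k+1$ and no chance in which EINR, from the uniform start, has $\mathrm{Reg}_1(2k)>(N-3)/6$ for all sufficiently large $\eta_1=\eta_2\le\infty$.*

*Proof.* Player 1 chooses among nodes $g_1,\dots,g_k$. At $g_j$, player 2 either stops, with payoff $2/3$, or continues. After a continuation, player 1 chooses between payoffs $0$ and $\beta_j=1-j\varepsilon$. Take $\varepsilon>0$ sufficiently small in terms of $k$, and first let $\eta=\infty$.

From round 1 on, player 1 chooses $\beta_j$ at every final node. In round 1, player 2 continues everywhere, because $\beta_j/2<2/3$. Its scores at $g_j$ change only when $g_j$ is visited. After one visit it stops there permanently, since
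$$\beta_j\Big(1+\frac1{2k}\Big)>\frac23\Big(1+\frac1k\Big).$$

Until every branch has paid $2/3$, player 1 selects the first branch that has not. It thus visits $g_j$ in rounds $2j-1$ and $2j$, earning $\beta_j$ and then $2/3$. Choosing $g_k$ would have earned $\beta_k$ in each of rounds $1,\dots,2k-1$. Including round 0, the regret against that strategy tends to $(k-1)/3+1/4$ as $\varepsilon\to0$.

All maximizers in these rounds are unique, so the strict bound persists for large finite $\eta$. □

## 5 EXAMPLES

We return to the game that prompted our question, and then show that two of our hypotheses are needed.

### 5.1 Tic-tac-toe

Theorem 2 shows that on tic-tac-toe EINR converges to a Nash equilibrium at every finite learning rate, including $10^5$. It also shows that the expected total number of self-play games that do not end in a draw is finite. This explains the convergence of the game value reported in [9], although our worst-case constants do not explain its speed. Theorem 3 applies to the version that breaks ties in a fixed order. It does not transfer directly to finite rates, at which EINR mixes among tied moves.

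### 5.2 Games with chance

Theorem 3 fails on a fixed tree with one fair coin. Writing max and min for the two players' nodes, consider
$$\max\Big\{0,\ \ \tfrac12\max\big(1,\min(-1,\max(3+\varepsilon,-6))\big)+\tfrac12\min\big(-3,\max(0,\min(-4,5))\big)\Big\}.$$
Call the root actions Out and In, and the coin's outcomes heads and tails. The value is $0$. Rescaling the payoffs to $[0,1]$ does not affect fictitious play. Take a small irrational $\varepsilon>0$ and start uniformly.

After round 0, the players' choices lead to $3+\varepsilon$ on heads and to $-3$ on tails. At its own node on tails, player 1 prefers continuing to the leaf $0$. The score of In is $-1/8+\varepsilon/4$, and it grows by $\varepsilon/2$ per round. Player 2 learns nothing while player 1 stays out. Thus player 1 first enters in a round $\tau>1/(4\varepsilon)$, and $0<W^{\tau+1}(\mathrm{In})\le\varepsilon$.

Before round $\tau$, player 2's choices at its first nodes on heads and tails lead by $(1-\varepsilon)/16$ and $1/4$. That round favors the alternatives by $2+\varepsilon/2$ and $1/2$, respectively. So player 2 switches to $-1$ on heads and to continuing on tails. Player 1 repeats its strategy in round $\tau+1$, which reinforces both switches.

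Against player 2's new strategy, the strategy $r$ that enters and takes the leaves $1$ and $0$ earns $1/2$. Every other way of entering earns at most $-1/2$. However, $L^{\tau+1}(r)=-\tau-1/4$. Player 1 therefore stays out in rounds $\tau+2,\dots,3\tau+1$, and player 2 does not change. The gap is at least $1/2$ in each of these $2\tau$ rounds, so its sum is unbounded as $\varepsilon\to0$.

### 5.3 Simultaneous move games

EINR is also defined in [9] for trees with simultaneous moves. Among such trees, Theorem 1 holds only for those of perfect information.

**Proposition 2.** *Consider a tree without chance that has a node where both players move simultaneously, each with at least two actions. For some payoffs in $\{0,1\}$ and some fully mixed start, the regret of EINR is unbounded over $T$ and $\eta\ge1$.*

*Proof.* Choose such a node of least depth. A player who leaves the path to it loses. At the node, player 1 wins if both players or neither player takes their first action, and loses otherwise. The normal form has no row of ones and no column of zeros, so it has no pure saddle point. Identify duplicate rows and duplicate columns.

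For a generic start, the rows have distinct round 0 payoffs in $[0,1)$, and the columns have distinct round 0 payoffs in $(0,1]$. Under fictitious play, later rounds add integers. Hence any two of a player's cumulative payoffs always differ by at least some fixed $\kappa>0$.

The players must switch infinitely often, since an eventually constant profile would be a saddle point. Player 1's regret increment is $\max_rL^{t+1}(r)-L^{t+1}(x^t)$. This is nonnegative, and it is at least $\kappa$ whenever player 1 switches. The same holds for player 2, so some player's regret diverges. For fixed $T$, the regret of Hedge tends to that of fictitious play as $\eta\to\infty$. □

## 6 CONCLUSION

A zero-sum game tree gives each player a finite budget for improvement, and this budget bounds the regret of Hedge, fictitious play, and CFR. Several questions remain. We do not know whether the cubic bound of Theorem 3 is tight, and we have no corresponding last-iterate rate at finite learning rates. Equation (3) uses the opposition of the players' interests, so a linear bound for identical interest games would need another argument. It would also be useful to know what survives when counterfactual utilities are sampled.

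## A OMITTED PROOFS

### A.1 Proof of Lemma 1

Fix $h$. Write $r=(r_{\rm in},r_{\rm out})$ for the choices of $r$ inside and outside the subgame at $h$, and put
$$F^t(r_{\rm in})=\sum_{s<t}\pi^s_{-1}(h)\,U_h(r_{\rm in},y^s).$$

Suppose $\eta<\infty$. Membership in $\mathbb S_1^h$ depends only on $r_{\rm out}$. On this set, $L^t(r)$ equals $F^t(r_{\rm in})$ plus a function of $r_{\rm out}$. Let $\mu^t$ be the law of $r_{\rm in}$ under $p^t$, conditioned on $\mathbb S_1^h$. Since $p^0$ is a product distribution, $\mu^t\propto\mu^0e^{\eta F^t}$.

For a leaf $z$ below $h$, the $\mu^t$-probability of allowing $z$ is $p^t(\mathbb S_1^z)/p^t(\mathbb S_1^h)$. This is the product of the probabilities that $x^t$ assigns to player 1's actions from $h$ to $z$. Hence $U_h(x^t,y)=\mathbb E_{\mu^t}U_h(r_{\rm in},y)$ for every $y$.

With $f=U_h(\cdot,y^t)$ and $\lambda=\eta\pi_{-1}^t(h)\ge0$, we obtain
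$$U_h(x^{t+1},y^t)=\frac{\mathbb E_{\mu^t}[fe^{\lambda f}]}{\mathbb E_{\mu^t}[e^{\lambda f}]}\ge\mathbb E_{\mu^t}[f]=U_h(x^t,y^t).$$
The inequality holds because the derivative of the ratio in $\lambda$ is a variance.

Now suppose $\eta=\infty$. Induction on the tree using (1) shows that $W^t(h)=\max F^t$ and that $x^t$ attains this maximum. This also holds at $t=0$, where $F^0=0$. Adding the inequalities $F^{t+1}(x^{t+1})\ge F^{t+1}(x^t)$ and $F^t(x^t)\ge F^t(x^{t+1})$ gives
$$\pi^t_{-1}(h)\big[U_h(x^{t+1},y^t)-U_h(x^t,y^t)\big]\ge0.$$
This proves the claim when $\pi_{-1}^t(h)>0$. Otherwise $t\ge1$ and no score in the subgame changes, so $x^{t+1}$ agrees with $x^t$ there. □

### A.2 Proof of Theorem 2

Let $B=B_1+B_2$. Comparing each player with a minimax strategy gives
$$-B_1\le\sum_{t<T}(U^t-v)\le B_2.\tag{6}$$
Applying the regret bounds again, for all pure $r,r'$ and all $T$,
$$\sum_{t<T}\big(U(r,y^t)-v\big)\le B,\qquad\sum_{t<T}\big(v-U(x^t,r')\big)\le B.\tag{7}$$
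Telescoping $v(\cdot)$ along a play also gives
$$U(x,y)-v=\sum_{h:\,\rho(h)\in\{1,2\}}\ \sum_a\pi(h.a)\big(v(h.a)-v(h)\big),\tag{8}$$
because chance moves contribute zero in expectation. The terms at player 1's nodes are nonpositive.

Call a mistake $(h,a)$ *first* if the path to $h$ contains no mistake. For a first mistake of player 1, choose a pure strategy $r'$ of player 2 that allows $h$ and makes no mistakes anywhere. By (8),
$$v-U(x^t,r')\ge\delta\,\pi_c(h)\,\pi_1^t(h.a).$$
Then (7) yields
$$\pi_c(h)\sum_t\pi_1^t(h.a)\le B/\delta.\tag{9}$$
The analogous bound holds for player 2. Every play with a mistake contains a first mistake, and there are fewer than $|H|$ first mistakes. Since $\pi^t(h.a)\le\pi_c(h)\pi_i^t(h.a)$ for either player $i$, the first assertion follows.

Now let both rates be finite. Call a pure strategy *sound* if it does not allow $h.a$ for any first mistake $(h,a)$ of its owner. Strategies without mistakes are sound. By (9) and $\pi_c>0$, the probability that either player assigns to unsound strategies is summable over time.

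When two sound strategies meet, no mistake occurs, so their payoff is $v$ by (8). Thus for every sound $r$,
$$\sum_t|U(r,y^t)-v|<\infty,$$
and $L^t(r)-tv$ has a finite limit. It follows that $p^t(r)/p^t(\tilde r)$ has a finite positive limit for all sound $r,\tilde r$. The remaining mass tends to zero, so $p^t$ converges. The same holds for player 2.

Dividing (7) by $T$ and passing to the limit shows that each limiting strategy guarantees $v$. The limit is therefore a Nash equilibrium. □

### A.3 Proof of Theorem 3

Subtract $v$ from every payoff. This shifts the scores of all children of a player's own node equally, so it changes no choice. We now have $v=0$, and the payoffs lie in an interval of length one. All profiles from round 1 on are pure.

**Lemma 3.** $\sum_{t\ge1}(U^t)^+\le2N(N+1)$.

*Proof.* By (6), the sum of $U^t$ over any interval of rounds is at most $2N$. It therefore suffices to show that the rounds $t\ge1$ with $U^t>0$ form at most $N+1$ intervals.

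Replace each payoff $u(z)$ by $\mathbf 1[u(z)>0]$, keeping the same sequence $(x^t,y^t)_{t\ge1}$. Every term of (2) is the payoff of a single leaf, and the replacement is monotone, so the sequence is still improving. By the third bound of Lemma 2, there are at most $N$ rounds $t\ge1$ with $U^t\le0<U^{t+1}$. □

**Lemma 4.** *Every leaf $z$ with $u(z)>0$ satisfies $u(z)\sum_{t\ge1}\pi_2^t(z)\le2(N+1)^2$.*

*Proof.* At a node of player 1, let $d^t(h,a)=W^t(h)-W^t(h.a)\ge0$. Unrolling (1) gives, for every pure $r$,
$$W^t(\emptyset)-L^t(r)=\sum_{h:\,\rho(h)=1,\ r\in\mathbb S_1^h}d^t(h,r^h).\tag{10}$$
Define
$$\omega_t=W^{t+1}(\emptyset)-L^{t+1}(x^t)=W^{t+1}(\emptyset)-W^t(\emptyset)-U^t.$$
Then $\omega_t\ge0$, and $\sum_{t<T}\omega_t=\mathrm{Reg}_1(T)\le N$.

Fix $T\ge2$. For each node $h$, define the set of sampling times
$$J(h)=\{1,T\}\cup\bigcup_{1\le t<T:\ \pi_1^t(h)=1}\{t,t+1\}.$$
Let $\Gamma(h)$ be the sum of $\big(W^{j'}(h)-W^j(h)\big)^+$ over consecutive elements $j<j'$ of $J(h)$. We bound $\Gamma$ from the root downward.

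*The root.* Here $J(\emptyset)=\{1,\dots,T\}$, so Lemma 3 gives
$$\Gamma(\emptyset)=\sum_{1\le t<T}(U^t+\omega_t)^+\le2N(N+1)+N.\tag{11}$$

*A node of player 2.* Here $J(h.a)=J(h)$. Let $j<j'$ be consecutive in this set. If $j'>j+1$, then $\pi_1^t(h)=0$ for $j\le t<j'$, so player 2's scores below $h$ do not change during these rounds. Whether or not $j'=j+1$, player 2 therefore uses a single action $b$ at $h$ in rounds $j,\dots,j'-1$.

Among the children of $h$, only $h.b$ can have a change in player 1's score between times $j$ and $j'$. So the increment of $W(h.a)$ is either zero or equal to that of $W(h)$. Hence
$$\Gamma(h.a)\le\Gamma(h).\tag{12}$$

*A node of player 1.* Here $J(h.a)\subseteq J(h)$. For consecutive $j<j'$ in $J(h.a)$,
$$W^{j'}(h.a)-W^j(h.a)\le W^{j'}(h)-W^j(h)+d^j(h,a).$$
Removing sampling times cannot increase the sum of the positive increments of $W(h)$. Also, $d^j(h,a)=0$ whenever $\pi_1^j(h.a)=1$. Every other $j<T$ in $J(h.a)$ is either $1$ or of the form $t+1$ with $\pi_1^t(h.a)=1$. Therefore
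$$\Gamma(h.a)\le\Gamma(h)+d^1(h,a)+\sum_{1\le t<T}\pi_1^t(h.a)\,d^{t+1}(h,a).\tag{13}$$

Apply (12) and (13) along the path to $z$. By (10), the terms $d^1(h,a)$ sum to at most $W^1(\emptyset)-L^1(r)$ for any $r\in\mathbb S_1^z$. This is a difference of two expected payoffs, so it is at most $1$. For each $t$, the terms $\pi_1^t(h.a)d^{t+1}(h,a)$ sum to at most $\omega_t$, by (10) at time $t+1$ with $r=x^t$. Together with (11), this gives
$$u(z)\sum_{1\le t<T}\pi_2^t(z)=W^T(z)-W^1(z)\le\Gamma(z)\le2N(N+1)+2N+1.$$
The right side is less than $2(N+1)^2$. Let $T\to\infty$. □

*Proof of Theorem 3.* For $t\ge1$, a best response obtains the best leaf that the opponent allows. Hence
$$\mathrm{Gap}(x^t,y^t)\le\sum_{z:\,u(z)>0}\pi_2^t(z)\,u(z)+\sum_{z:\,u(z)<0}\pi_1^t(z)\,|u(z)|.$$
Lemma 4 and its counterpart for the other player give the bound on the sum. A nonzero gap is at least $\gamma$, so at most $2|Z|(N+1)^2/\gamma$ rounds $t\ge1$ are out of equilibrium.

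It remains to show that an equilibrium persists. Suppose $(x^t,y^t)$ is an equilibrium with $t\ge1$, and consider a node $h$ of player 1 with $\pi_1^t(h)=1$. If $\pi_2^t(h)=0$, none of player 1's scores below $h$ changes.

Otherwise $h$ lies on the path of play. Every leaf allowed by $y^t$ has payoff at most $0$, so no child's score increases. The chosen child's score does not decrease, because $x^t$ attains that score and earns $0$ in this round.

In both cases the first maximizer at $h$ is unchanged. Thus $\pi_1^{t+1}=\pi_1^t$, and symmetrically $\pi_2^{t+1}=\pi_2^t$. The next profile is therefore also an equilibrium. □

### A.4 Proof of Theorem 4

Fix a node $h$ of player 1, and define its local gain
$$g_t(h)=\sum_ax^{t+1}(a|h)\,U_{h.a}(x^t,y^t)-U_h(x^t,y^t).$$
Under both update rules, $Q^{t+1}=(R^t+c^t)^+$ and $\langle Q^t,c^t\rangle=0$. Hence
$$\langle Q^t,Q^{t+1}\rangle\ge\langle Q^t,R^t+c^t\rangle=\|Q^t\|_2^2,$$
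so $\|Q^t\|_2$ is nondecreasing.

If $Q^{t+1}=0$ or $\pi_{-1}^t(h)=0$, then $Q^{t+1}=Q^t$ and $g_t(h)=0$. Otherwise,
$$\|Q^{t+1}\|_2^2=\langle Q^{t+1},R^t+c^t\rangle\le\|Q^{t+1}\|_2\|Q^t\|_2+\|Q^{t+1}\|_1\,\pi_{-1}^t(h)\,g_t(h).$$
In all cases, $g_t(h)\ge0$ and
$$\|Q^{t+1}\|_2-\|Q^t\|_2\le\sqrt A\,\pi_c(h)\,g_t(h).\tag{14}$$

Put $P_t(h)=U_h(x^{t+1},y^t)-U_h(x^t,y^t)$. At a node of player 1,
$$P_t(h)=g_t(h)+\sum_ax^{t+1}(a|h)\,P_t(h.a).$$
At every other internal node, $P_t(h)$ is a weighted average over the children. By induction, $P_t\ge0$ everywhere, and $P_t(h)\ge g_t(h)$ at player 1's nodes. The same argument applies to player 2, so the sequence is improving.

Lemma 2, applied to the subgame at $h$, now gives $\sum_tg_t(h)\le N(h)$. Under both rules $\sum_{t<T}c^t\le Q^T$ coordinatewise. By (14),
$$\max_a\Big(\sum_{t<T}c^t(a)\Big)^+\le\|Q^T\|_2\le\sqrt A\,\pi_c(h)N(h).$$

The CFR decomposition [24, Theorem 3] states that $\mathrm{Reg}_1(T)$ is at most the sum of the left side over all nodes of player 1. In $\sum_{h:\rho(h)=1}\pi_c(h)N(h)$, each decision node $h'$ contributes $\pi_c(h')$ once for each node of player 1 on the path to $h'$, including $h'$ itself. This sum is therefore at most $DN$, which proves the theorem. □
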